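# Limits to the accuracy of the finite size expansion for random bond Ising models on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the $1/N$ expansion of the average free energy of zero-field Ising models on random $c$-regular graphs, and show by an example that the bound is optimal. Let the couplings be i.i.d., bounded below and of finite mean, with $(c-1)\mathbb E|\tanh\beta J|<1$. Let $\alpha$ be the infimum of the $a>0$ with $(c-1)\mathbb E|\tanh\beta J|^a<1$. For every $\nu>1+\alpha$, truncation at a large order $K$ leaves an error of at most $(K^\nu/N)^{K+1}$. Every ferromagnetic law in this class that is bounded away from zero has an arbitrarily small perturbation, by rare strong bonds, for which no $\nu<1+\alpha$ will do. For the perturbed laws the free energy is not the Borel sum of its expansion.

## I. Introduction

Much of the value of mean field theory lies in the possibility of correcting it systematically. On sparse random graphs the mean field theory is the Bethe approximation, and the corrections come from loops. Several schemes organize these corrections into a series [1,2].

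Following work on Erdős–Rényi graphs [3], Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [4] considered the average free energy density $f(N)$ of disordered Ising models on random regular graphs (RRG). They assumed a regular expansion in $1/N$, set up a replicated action from which to compute it, and obtained the first coefficient. In the zero-field paramagnetic phase their formula reads

$$f_1=-\frac1\beta\sum_{\ell\ge3}\frac{(c-1)^\ell}{2\ell}\,\mathbb E\log(1+t_1\cdots t_\ell),\qquad t_i=\tanh\beta J_i. \tag{1}$$

Rigorous work on Ising models on sparse graphs covers the thermodynamic limit [5] and the contribution of short cycles to the logarithm of the partition function [6,7]. An expansion to all orders is known for the number of regular graphs [8].

Here we ask how much accuracy can be gained by continuing the expansion of Ref. [4]. An ordinary saddle point expansion has an error of size $(CK/N)^K$ at order $K$. Its best truncation is then exponentially accurate in $N$, and the series is often Borel summable, as in the $O(N)$ vector model [9]. Disorder is known to complicate this picture in zero-dimensional field theories, which are the closest precedent we know. There, zeros of the partition function obstruct ordinary Borel summation, although the leading growth is still $K!$ [10–12].

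We find that on the RRG the power of $K$ itself can change. Under the assumptions in the abstract, the error is at most

$$\left(\frac{K^{1+\alpha+o(1)}}{N}\right)^{K+1}, \tag{2}$$

and there are ferromagnets for which the exponent $1+\alpha$ cannot be lowered. This exponent depends on the temperature, and for a ferromagnet it approaches $2$ at the critical point. The mechanism is of Griffiths type [13]: a rare loop of strong bonds is short-circuited by many long chains of weak bonds.

Section II sets up the loop expansion. Section III states the results, and the upper bound is proved in Appendices A and B. Section IV gives the probabilistic argument behind the lower bound, with one random graph estimate left to Appendix C. Section V constructs the example.

## II. Loop formalism for random regular graphs

Fix $c\ge3$ and $\beta>0$. Let $G$ be a uniformly random simple $c$-regular graph on $N$ vertices, where $N>c$ and $cN$ is even. The Hamiltonian is $\mathcal H=-\sum_{ij\in G}J_{ij}\sigma_i\sigma_j$, with i.i.d. couplings. We write $t_e=\tanh\beta J_e$ and identify the law of $J$ with that of $t$. Our standing assumption is

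$$J\text{ is bounded below},\qquad \mathbb E|J|<\infty,\qquad (c-1)\,\mathbb E|t|<1. \tag{3}$$

For a ferromagnet, the last condition says that the temperature is above the Bethe critical temperature. We define

$$\alpha=\inf\{a>0:(c-1)\,\mathbb E|t|^a<1\}\in[0,1).$$

Subgraphs are sets of edges, and $t_S=\prod_{e\in S}t_e$. A subgraph is *even* if all its degrees are even. Put $Z(S)=\sum_{\gamma\subseteq S\text{ even}}t_\gamma$. The high temperature expansion gives

$$f(N)=f_0-\frac{F(N)}{\beta N},\qquad F(N)=\mathbb E\log Z(G),\qquad -\beta f_0=\log2+\frac c2\,\mathbb E\log\cosh\beta J.$$

We set $F(\infty)=-\beta f_1$. The letter $C$ denotes constants that may depend on $c$, $\beta$, the law and any fixed exponents.

The number $Z(S)$ is the uniform average of $\prod_{ij\in S}(1+t_{ij}\sigma_i\sigma_j)$. It therefore lies between $4^{-|S|}\prod_{e\in S}(1+t_e)$ and $2^{|S|}$, so

$$|\log Z(S)|\le C|S|. \tag{4}$$

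As in Ref. [2], we define the weight of a subgraph by inclusion and exclusion:

$$w(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log Z(A),\qquad \log Z(G)=\sum_{S\subseteq G}w(S).$$

This weight vanishes if $S$ has a bridge or is disconnected. We call any bridgeless graph a *diagram*, allowing it to be empty or disconnected. Its *rank* $r(S)$ is its number of independent cycles.

We also use the pairing model, in which $cN$ half-edges are matched uniformly. Conditioned on being simple it is the RRG, and the probability of being simple tends to $e^{-(c^2-1)/4}$ [14]. In either model, if $q>0$ and $(c-1)q<1$, then

$$\mathbb E\sum_{\gamma\subseteq G\text{ even}}q^{|\gamma|}\le CN. \tag{5}$$

To see this, trace $j$ edge-disjoint cycles of lengths $\ell_1,\dots,\ell_j$ in turn. Let $h_i$ be the number of unpaired half-edges before the $i$th cycle. That cycle has at most $h_i(c-1)^{\ell_i-1}$ choices of start and turns, and it closes with probability at most $(c-1)/(h_{i+1}+1)$. The product telescopes to at most $cN\prod_i(c-1)^{\ell_i}$. Every even subgraph is a union of edge-disjoint cycles, so dividing by $j!$ and summing gives (5).

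## III. Finite size corrections

The error of the expansion truncated at order $K$ is

$$R_K(N)=f(N)-\sum_{k=0}^Kf_kN^{-k}.$$

**Theorem 1.** *Assume (3), and let $f_0,f_1$ be as above. There are numbers $f_2,f_3,\dots$ such that, for every $\nu>1+\alpha$, all sufficiently large $K$ and all $N$,*

$$|R_K(N)|\le (K^\nu/N)^{K+1}.$$

Thus $K$ orders give accuracy $e^{-K}$ as soon as $N\ge eK^\nu$. In terms of $N$, the accuracy $\exp(-N^b)$ is reached for every $b<1/(1+\alpha)$. Our main result shows that the threshold $N=K^{1+\alpha}$ cannot be lowered.

**Theorem 2.** *Let $\mu_0$ be a law that satisfies (3) and is supported on $[J_0,\infty)$ with $J_0>0$. There are laws $\mu=(1-\eta)\mu_0+\eta\mu'$, with $\eta>0$ arbitrarily small, that satisfy (3) and have the following properties.*

*(i) Under $\mu'$ the coupling is positive, and $\mathbb E\exp(J^b)<\infty$ for all $0<b<1$.*

*(ii) For every $\nu<1+\alpha(\mu)$ there are infinitely many $K$ such that*

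$$\sup_{N\ge K^\nu}|R_K(N)|>e^{-K}.$$

*For these $K$, the inequality also holds if $f_2,\dots,f_K$ are replaced by arbitrary numbers.*

Taking a point mass for $\mu_0$, we obtain examples whose exponents $1+\alpha$ are dense in $(1,2)$, for every degree $c$.

**Corollary.** *For the laws of Theorem 2, the best constant $C_K=\sup_NN^{K+1}|R_K(N)|$ in the error term satisfies*

$$\limsup_{K\to\infty}\frac{\log C_K}{K\log K}=1+\alpha>1.$$

*Moreover, there is no function $\mathcal B$, analytic at $0$, such that $f(N)=f_0+\int_0^\infty e^{-Nv}\mathcal B(v)\,dv$ with absolute convergence for all large $N$.*

*Proof.* The first claim follows from the two theorems. If $\mathcal B$ existed, it would differ from its Taylor polynomial of degree $K-1$ by at most $(Cv)^K(1+|\mathcal B(v)|)$ for $v\ge0$. Since $v^Ke^{-Nv/2}\le(2K/N)^K$, we would have $|R_K(N)|\le(CK/N)^K$ for all $K\ge1$ and all $N$ above a fixed threshold. This contradicts Theorem 2 with $1<\nu<1+\alpha$. ∎

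The perturbation in Theorem 2 cannot be omitted. If $|t|$ is bounded by a small constant depending on $c$, the bound of Theorem 1 holds for every $\nu>1$ (see the end of Appendix B). An arbitrarily small density of strong bonds can therefore make the exponent jump.

## IV. Probabilistic argument

We first describe the idea informally. In the limit $N\to\infty$, a loop of $n$ rigid bonds occurs with probability $e^{-O(n)}$. Correlations along such a loop are very sensitive to a slight softening of its bonds. At finite $N$, about $n^{2+\alpha}/N$ weak chains of weight $1/n$ join different parts of the loop, and together they remove this sensitivity. For $N\ll n^{1+\alpha}$ their absence is much less likely than the loop itself. At such sizes the free energy lacks a feature that is present in $f_1$.

We now make this precise. Fix a law $\mu$ of $t$ on $[t_0,1)$, with $t_0>0$ and $(c-1)\mathbb Et<1$. Then $0<\alpha<1$ and $(c-1)\mathbb Et^\alpha=1$. Fix $0<\delta<\alpha/10$. For a large integer $n$ put

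$$u=\log\log n,\qquad \Lambda=\frac{\log n}{u^2},\qquad p=e^{-\Lambda/u},\qquad D=\lceil\Lambda^9n\rceil.$$

Declare each edge *strong* independently with probability $p$. Strong edges have weight $t=e^{-\theta}$, and the other weights have law $\mu$. Call the resulting law $\mu_\theta$.

Choose a uniform edge $e_0=oo'$, and let $M(\theta)=\langle\sigma_o\sigma_{o'}\rangle$ in $G\setminus e_0$. Define

$$g_N(\theta)=\frac{cN}2\,\mathbb E\,M(\theta)^D,\qquad g_\infty(\theta)=\frac12\sum_{\ell\ge3}(c-1)^\ell\left[(1-p)\mathbb E_\mu t^D+pe^{-D\theta}\right]^{\ell-1}.$$

We write $[\theta^j]$ for the $j$th Taylor coefficient at $0$.

**Proposition 3.** *For large $n$ and $n^{1+\delta}\le N\le n^{1+\alpha-\delta}$,*

$$|[\theta^n]g_N|\le\left(\frac{CD}\Lambda\right)^n,\qquad\text{whereas}\qquad |[\theta^n]g_\infty|\ge\left(\frac{uD}{3\Lambda}\right)^n.$$

For the second inequality, note that all terms of $g_\infty$ contribute to $[\theta^n]$ with the same sign. The term with $\ell-1=k=\lceil nu/\Lambda\rceil$ contributes at least $p^k(Dk)^n/n!\ge pe^{-n}(uD/\Lambda)^n$. This suffices because $p\ge1/n$. The rest of this section proves the first inequality.

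### A bound valid for all samples

Set $\theta=0$ and $t_{e_0}=1$. Let $\langle\cdot\rangle_\gamma$ be the average over even subgraphs of $G$ with weights proportional to $t_\gamma$, and put

$$L=n+\langle|\gamma|^n\rangle_\gamma^{1/n}.$$

For fixed $\lambda>1$ we have $|\gamma|^{2n}\le(Cn)^{2n}\lambda^{|\gamma|}$. Take $\lambda$ close to $1$, and use Jensen's inequality, $Z(G)\ge1$ and (5). The changed weight of $e_0$ costs only a constant factor, so

$$\mathbb EL^{2n}\le(Cn)^{2n}. \tag{6}$$

Write $M=Z_1/Z_0$, where $Z_1(\theta)$ and $Z_0(\theta)$ sum $t_\gamma$ over the even subgraphs that contain and avoid $e_0$, respectively. Since $Z_1(0)\le Z_0(0)$, we have $|[\theta^j]Z_i|\le2L^jZ_0(0)$ for $1\le j\le n$. Up to order $n$, the series of $M$ is therefore majorized by $(1+L\theta)/(1-3L\theta)$. Writing $M_j=[\theta^j]M$, we obtain

$$|M_j|\le(4L)^j\qquad(j\le n). \tag{7}$$

### Well connected samples

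Let $s=\lceil n/(20\Lambda)\rceil$. We call a sample at $\theta=0$ *well connected* if the following holds. For every path with at most $n$ edges, and any two disjoint sets $A,A'$ of $s$ of its vertices, there are edge-disjoint paths $P_i$ from $A$ to $A'$ with $\sum_it_{P_i}\ge n^{\delta/2}$.

**Lemma 4.** *For large $n$ and $n^{1+\delta}\le N\le n^{1+\alpha-\delta}$, the sample is well connected with probability at least $1-\Lambda^{-2n}$.*

The proof is in Appendix C. To use the lemma, we pass to the random cluster measure $\varphi$ on $G\setminus e_0$. It gives a set $\omega$ of open edges the weight

$$2^{\#\text{clusters}}\prod_{e\notin\omega}\frac{1-t_e}{2t_e}.$$

At $\theta=0$ the strong edges are always open. We need the following facts.

- The correlation is $M=\varphi(o\leftrightarrow o')$, and $\varphi$ satisfies the FKG lattice condition. Given the states of any other edges, the probability that $e$ is open is at least $t_e$ and is increasing in those states [15].
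- For any two events, $\varphi(\mathcal A)\varphi(\mathcal A')\le\varphi(\{\omega\cap\omega':\omega\in\mathcal A,\ \omega'\in\mathcal A'\})$, by the four functions theorem [16].
- On any graph, a uniform even subgraph of the random cluster configuration has law proportional to $t_\gamma$ [17].

The next lemma adapts to paths the square root bound used in uniqueness proofs for percolation [18].

**Lemma 5.** *Let $\mathcal D$ be a decreasing event, let the paths $P_i$ be edge-disjoint, and put $T=\sum_it_{P_i}$. Then*

$$\sum_it_{P_i}\,\varphi(\omega\in\mathcal D,\ \omega\cup P_i\notin\mathcal D)\le\sqrt T.$$

*Proof.* Reveal the edges in a fixed order. Open $e$ when an independent uniform variable $U_e$ is at most the conditional probability that $e$ is open. Lowering the variables $U_e$ can only add open edges.

The events $\mathcal O_i=\{U_e\le t_e\text{ for all }e\in P_i\}$ are independent and have probabilities $t_{P_i}$. Conditioning on $\mathcal O_i$ amounts to replacing $U_e$ by $t_eU_e$ along $P_i$, which produces a configuration containing $\omega\cup P_i$. The sum is therefore at most $-\mathrm{Cov}(1_{\mathcal D},\sum_i1_{\mathcal O_i})$, and this is at most $\sqrt T$ by Cauchy–Schwarz. ∎

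**Lemma 6.** *For large $n$, every well connected sample satisfies*

$$|M_1|\le5L\left[\Lambda^{-1}+\Lambda^7(1-M_0)\right].$$

*Proof.* By (7) we may assume that $1-M_0\le\Lambda^{-7}$. We work at $\theta=0$. Let $\mathcal D_e$ be the decreasing event that $o$ and $o'$ are not connected in $\omega\setminus e$. Call $e$ *pivotal* if $\mathcal D_e$ occurs and $o\leftrightarrow o'$ in $\omega$. The pivotal edges lie on every open path from $o$ to $o'$, always in the same order.

Let $Y$ be the number of edges that lie on cycles of $\omega\cup e_0$. It is increasing in $\omega$. Adding $e_0$ with weight $1$ increases the measure stochastically, so the third fact above gives

$$\varphi(Y)\le2\langle|\gamma|\rangle_\gamma\le2L.$$

*Step 1: the derivative.* To first order in $\theta$, closing a strong edge multiplies the weight of $\omega$ by $\theta$ if the edge is a bridge of $\omega$, and by $\theta/2$ otherwise. Let $Y'\le Y$ count the strong edges on open cycles. Then

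$$M_1=-\varphi(\#\text{pivotal strong edges})-\tfrac12\mathrm{Cov}(Y',1_{o\leftrightarrow o'}).$$

The covariance is nonnegative by FKG, and it is at most $(1-M_0)\varphi(Y')\le2L(1-M_0)$. It remains to bound the mean number of pivotal edges by $5L/\Lambda$.

Let $W=\{e:\varphi(\mathcal D_e)\ge1/\Lambda\}$. A pivotal edge lies on a cycle of $\omega\cup e_0$, and lying on such a cycle is an increasing event. By FKG, the edges outside $W$ thus contribute at most $\varphi(Y)/\Lambda\le2L/\Lambda$.

We claim that a path with at most $n$ edges contains at most $n/\Lambda$ edges of $W$. An open path from $o$ to $o'$ has at most $Y$ edges. The claim therefore bounds the contribution of $W$ by $(\varphi(Y)+n)/\Lambda\le3L/\Lambda$, which proves the lemma.

*Step 2: ordering the edges.* Suppose that the claim fails. Then some path with at most $n$ edges contains a set $W'\subseteq W$ of more than $n/(2\Lambda)$ vertex-disjoint edges. Let $\mathcal E(e,e')$ be the event that $e$ and $e'$ are both pivotal, with $e$ first.

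Take $\omega\in\mathcal E(e,e')$ and $\omega'\in\mathcal E(e',e)$. Let $X$ and $X'$ be the clusters of $o$ in $\omega\setminus e$ and $\omega'\setminus e'$. An edge of $\omega\cap\omega'$ that leaves $X\cap X'$ must be $e$ or $e'$. But $X$ contains no end of $e'$, and $X'$ contains no end of $e$. Hence $o\not\leftrightarrow o'$ in $\omega\cap\omega'$, and the four functions theorem gives

$$\varphi(\mathcal E(e,e'))\,\varphi(\mathcal E(e',e))\le\Lambda^{-7}.$$

We can thus orient every pair in $W'$ so that $e\to e'$ implies $\varphi(\mathcal E(e',e))\le\Lambda^{-7/2}$. In a tournament, fewer than $2s$ vertices have outdegree below $s$, and the same holds for indegree. Since $|W'|>4s$, some $e\in W'$ has $s$ predecessors and $s$ successors.

*Step 3: short circuits.* Let $e'\to e\to e''$. By FKG, $\varphi(\mathcal D_{e'}\cap\mathcal D_e\cap\mathcal D_{e''})\ge\Lambda^{-3}$. So the three edges are pivotal, in this order, with probability at least

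$$\Lambda^{-3}-\Lambda^{-7}-2\Lambda^{-7/2}\ge\tfrac12\Lambda^{-3}.$$

On that event, opening any path that joins an end of $e'$ to an end of $e''$ and avoids $e$ destroys $\mathcal D_e$.

Form $A$ from one end of each of $s$ predecessors of $e$, and $A'$ likewise from $s$ successors. Take the paths supplied by well-connectedness, and discard the at most two that contain $e$ or $e_0$. The rest have total weight $T\ge n^{\delta/2}-2$. Lemma 5 applied to $\mathcal D_e$ gives $T\le4\Lambda^6$, a contradiction. ∎

*Proof of the first inequality of Proposition 3.* By (7), for $0<\xi\le1/(8L)$,

$$|[\theta^n]M^D|\le\xi^{-n}\exp\left\{D\left[-(1-M_0)+|M_1|\xi+32L^2\xi^2\right]\right\}.$$

For a well connected sample take $\xi=\Lambda n/(DL)$. By Lemma 6 and $D\ge\Lambda^9n$, the exponent is at most $6n$. The bound is then $(CDL/(\Lambda n))^n$. For any other sample, the choice $\xi=n/(DL)$ gives $(CDL/n)^n$. We average these bounds using (6), Lemma 4 and Cauchy–Schwarz. The prefactor $cN/2$ is absorbed in $C^n$. ∎

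## V. Example: a ferromagnet with rare strong bonds

If the expansion were accurate at the sizes in Proposition 3, we could extrapolate from those sizes to $N=\infty$. We show that this extrapolation fails for a small perturbation of $\mu$, and then repeat the perturbation infinitely often. We keep the notation of Section IV.

### Extrapolation

Put $K=\lceil n^{1+\delta}\rceil$, $j_0=\lceil n^{1-\delta}\rceil$ and $j_1=j_0+K$. For $j_0<j\le j_1$, let $N_j$ be an even integer nearest to $\frac12n^{1+\alpha-\delta}(j_0/j)^2$. For large $n$ these sizes lie in $[n^{1+\alpha-6\delta},n^{1+\alpha-\delta}]$. Proposition 3 therefore applies to them, and

$$N_j\ge K^{1+\alpha-9\delta}. \tag{8}$$

The Lagrange weights $b_j=\prod_{i\ne j}N_j/(N_j-N_i)$ satisfy $\sum_jb_jP(1/N_j)=P(0)$ for every polynomial $P$ of degree less than $K$. We claim that

$$\sum_j|b_j|\le e^{o(n)}. \tag{9}$$

Without rounding, $|b_j|=\prod_{i\ne j}i^2/|i^2-j^2|$. Taken over all $1\le i\le j_1$ with $i\neq j$, this product equals $2(j_1!)^2/[(j_1-j)!(j_1+j)!]\le2$. Omitting the indices $i\le j_0$ multiplies it by at most $j_1^{2j_0}=e^{o(n)}$. Consecutive unrounded sizes differ by more than $4$. Rounding therefore costs at most $(1+1/K)^K\prod_{i\ne j}(1-\frac1{2|i-j|})^{-1}\le CK$, which proves (9).

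For a law $\tilde\mu$, define the extrapolation error

$$\mathcal L(\tilde\mu)=\sum_jb_jF_{\tilde\mu}(N_j)-F_{\tilde\mu}(\infty).$$

### One perturbation

Put $x=\exp(-n^{1+\delta/2})$. Let $\mu_{\theta,y}$ be the law under which $t=y$ with probability $x$, and $t$ is drawn from $\mu_\theta$ otherwise.

**Lemma 7.** *For large $n$ there are $\theta$ and $y$, with both $n^4\theta$ and $y$ in $[\frac14,\frac12]$, such that $|\mathcal L(\mu_{\theta,y})|>x^2$.*

*Proof.* Suppose not. With averages taken under $\mu_\theta$, define

$$\Gamma_N(\theta,y)=\frac{cN}2\,\mathbb E\log(1+yM(\theta)),\qquad \Gamma_\infty(\theta,y)=\frac12\sum_{\ell\ge3}(c-1)^\ell\,\mathbb E\log(1+yt_1\cdots t_{\ell-1}).$$

An edge $e_0$ of weight $y$ multiplies $Z(G\setminus e_0)$ by $1+yM$. Expanding in the number of such edges and using (4), we get

$$F_{\mu_{\theta,y}}(N)-F_{\mu_{\theta,1/2}}(N)=x\left[\Gamma_N(\theta,y)-\Gamma_N(\theta,\tfrac12)\right]+O(x^2N^3).$$

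By (1), the same holds at $N=\infty$ with error $O(x^2)$. Hence $\Gamma=\sum_jb_j\Gamma_{N_j}-\Gamma_\infty$ satisfies

$$|\Gamma(\theta,y)-\Gamma(\theta,\tfrac12)|\le xe^{o(n)}$$

throughout the stated range of $\theta$ and $y$.

We now use the two-constants theorem in the following form. If a function is analytic and bounded by $1$ on $|z|\le\frac34$, and bounded by $\varepsilon\le1$ on $[\frac14,\frac12]$, then it is bounded by $\varepsilon^\kappa$ on $|z|\le\frac18$. Here $\kappa>0$ is an absolute constant. Its $j$th Taylor coefficient is then at most $8^j\varepsilon^\kappa$.

For fixed real $\theta$, the function $\Gamma$ is analytic in $y$ and bounded by $e^{o(n)}$ on $|y|\le\frac34$. Its coefficient of $y^D$ is $\pm g(\theta)/D$, where $g=\sum_jb_jg_{N_j}-g_\infty$. Since $D=n^{1+o(1)}$, we obtain $|g(\theta)|\le x^{\kappa/2}$ for $n^4\theta\in[\frac14,\frac12]$.

For complex $|\theta|\le n^{-4}$ we have $Z_i(\theta)=Z_i(0)(1+O(n^{-2}))$, and so $|M|^D\le2$. Thus $g$ is analytic and bounded by $e^{o(n)}$ on this disc. A second application of the theorem gives

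$$|[\theta^n]g|\le(8n^4)^n\,x^{\kappa^2/2}\,e^{o(n)}\le1.$$

On the other hand, Proposition 3 and (9) give

$$|[\theta^n]g|\ge\left(\frac{uD}{3\Lambda}\right)^n-e^{o(n)}\left(\frac{CD}\Lambda\right)^n,$$

which exceeds $1$ because $u\to\infty$. ∎

### Proof of Theorem 2

Starting from $\mu_0$, obtain $\mu_{i+1}$ from $\mu_i$ by Lemma 7, with parameters $\delta_i\to0$ and $n_i$. This step changes the law by at most $p_i+x_i$ in total variation, which tends to $0$ as $n_i\to\infty$.

If the $n_i$ grow fast enough, all the laws satisfy $t\ge\min(t_0,\frac14)$ and keep $(c-1)\mathbb Et$ bounded away from $1$. On this set of laws, $\alpha$, $F(\infty)$ and each $F(N)$ are continuous in total variation. We may therefore choose each $n_i$ so large that the earlier strict inequalities survive in the limit. The limit law $\mu$ has the form $(1-\eta)\mu_0+\eta\mu'$ with $\eta$ as small as we wish, and

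$$|\mathcal L_i(\mu)|>x_i^2\quad\text{for all }i,\qquad \alpha(\mu_i)\to\alpha(\mu).$$

The atoms at $y_i$ have bounded couplings. The strong atom of step $i$ has $J\le C\log n_i$ and mass at most $p_i=\exp[-\log n_i/(\log\log n_i)^3]$. For each $b<1$, its contribution to $\mathbb E\exp(J^b)$ is eventually less than $\sqrt{p_i}$. We can arrange that $\sum_i\sqrt{p_i}<\infty$. This proves (i) and (3).

Finally, suppose that $|R_{K_i}(N_j)|\le e^{-K_i}$ at all the sizes of step $i$, for some values of $f_2,\dots,f_{K_i}$. Then $F(N_j)$ is within $\beta n_i^2e^{-K_i}$ of $P(1/N_j)$, where $\deg P<K_i$ and $P(0)=F(\infty)$. By (9), $|\mathcal L_i(\mu)|\le e^{-K_i+o(n_i)}$. This is less than $x_i^2$ if $n_i$ was chosen large enough, a contradiction. Together with (8), this proves (ii). ∎

## VI. Conclusions

In zero field and under (3), the loop formula of Ref. [4] is the first term of an expansion whose error obeys (2). The exponent $1+\alpha$ is optimal for a dense set of the ferromagnetic laws bounded away from zero. For these laws, the error estimate familiar from saddle point integrals fails although the system is strictly paramagnetic.

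The lower bound concerns the truncation error, and it does not decide whether the coefficients $f_k$ themselves grow faster than $C^kk!$. Our examples have unbounded couplings. We do not know whether bounded ones can produce the same effect, and we have not treated external fields.

## Appendix A: Weights and numbers of diagrams

In the appendices $G$ is drawn from the pairing model, and $\tau_e=|t_e|$.

A diagram splits into *chains*. These are the components that are cycles, and the maximal paths, possibly closed, whose inner vertices have degree two. A connected diagram of rank $j+1\ge2$ has at most $2j$ vertices of degree above two and at most $3j$ chains. So a diagram of rank $r$ has at most $3r$ chains. Every even subgraph, and hence every subdiagram, is a union of chains. There are thus at most $8^r$ subdiagrams.

For $H\subseteq S$, let $S/H$ be the graph obtained by contracting $H$, and put

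$$\mathcal P_H(x)=\sum_{\emptyset\ne\gamma\text{ even in }S/H}x_\gamma.$$

Take $A\subseteq H$ and add to it the edges of $S\setminus H$ with weights $x_e$. This multiplies $Z(A)$ by $\sum_\gamma x_\gamma\langle\prod_{ij\in\gamma}\sigma_i\sigma_j\rangle_A$. The coefficients lie in $[-1,1]$ and vanish unless $\gamma$ is even in $S/H$. The logarithm of this factor is therefore majorized by $-\log(1-\mathcal P_H(x))$.

Suppose that $\mathcal P_H(\tau)<1$. For $\emptyset\ne A'\subseteq S\setminus H$, let $\Sigma(A')$ be the sum of the monomials of $-\log(1-\mathcal P_H(\tau))$ whose set of variables is exactly $A'$. Inclusion and exclusion over $A'$ selects these monomials, so

$$|w(A\cup A')|\le2^{|A|}\,\Sigma(A'). \tag{A1}$$

**Lemma A1.** *Let $S$ be a diagram of rank $r\ge1$. For any $U\subseteq S$, $B\ge4r$ and $0<a\le1$,*

$$|w(S)|\le C^r\left(B^{r-r(U)}\tau_{S\setminus U}\right)^a.$$

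*Proof.* We may assume that all $\tau_e>0$, since otherwise $w(S)=0$. Replace $U$ by the union of the chains it contains. This preserves $r(U)$ and does not increase the right side. Then replace each chain by one edge carrying the product of its weights, which preserves $w(S)$. Now $|S|\le3r$, so $|w(S)|\le C^r$ by (4). It remains to treat $a=1$.

Choose $H$ with $U\subseteq H\subseteq S$ to maximize $B^{r(H)}\tau_{H\setminus U}$. Then

$$B^{r(H)-r(U)}\tau_{H\setminus U}\ge1, \tag{A2}$$

and we are done if $H=S$.

Otherwise write $\tau_e=B^{-y_e}$ on $S\setminus H$. For $A\subseteq S\setminus H$, maximality gives $\sum_{e\in A}y_e\ge r(H\cup A)-r(H)$, and the right side is the rank of $A$ in $S/H$. It follows that $\sum_{e\in A}\max(1-y_e,0)$ is at most the size of a maximal forest of $A$ in $S/H$.

By Edmonds' theorem [19], a nonnegative vector that satisfies these inequalities for all $A$ is a convex combination of indicators of forests. So there is a convex combination $z$ of indicators of maximal forests of $S/H$ with $z\ge1-y$. Put $\varrho_e=B^{z_e-1}$ and $k=r-r(H)$. Then $\varrho_e\ge\tau_e$ and $\varrho_{S\setminus H}=B^{-k}$.

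The function $\mathcal P_H(\varrho)$ is convex in $z$. An even subgraph is determined by its edges outside a maximal forest, and there are $k$ edges outside such a forest. Hence $\mathcal P_H(\varrho)\le(1+1/B)^k-1<\frac12$. Now (A1) gives

$$|w(S)|\le8^r\,\tau_{S\setminus H}/\varrho_{S\setminus H}=8^rB^k\tau_{S\setminus H}.$$

Multiplying by (A2) proves the lemma. ∎

Let $S$ be a diagram with $v$ vertices, $e\le cN/2$ edges and degrees $d_i\le c$. Its mean number of copies in $G$ is $\mathcal N_S(1/N)$, where

$$\mathcal N_S(z)=\frac{\prod_i c(c-1)\cdots(c-d_i+1)}{c^e\,|\mathrm{Aut}\,S|}\;z^{e-v}\,\frac{\prod_{i=1}^{v-1}(1-iz)}{\prod_{i=1}^e\left(1-(2i-1)z/c\right)}.$$

Here automorphisms act on half-edges.

**Lemma A2.** *Let $q>0$ and $(c-1)q<1$. There are $\varepsilon,C>0$ such that, for $m,b\ge1$ and complex $|z|\le\varepsilon/(bm)$,*

$$\sum_{|S|\le m}b^{r(S)}q^{|S|}\,|\mathcal N_S(z)|\le e^{Cb}.$$

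*The sum runs over isomorphism types of diagrams.*

*Proof.* The last fraction in $\mathcal N_S$ has modulus at most $[(1+\varepsilon)/(1-\varepsilon)]^{|S|}$. We absorb it by increasing $q$ slightly. What remains factorizes over components, with the usual symmetry factors. The sum is therefore at most the exponential of the sum over connected diagrams.

Cycles contribute at most $Cb$. For rank $j+1\ge2$, the first fraction is at most $C^j(c-1)^{|S|}$. After each chain is replaced by an edge, there are at most $(Cj)^j$ possible graphs: one chooses an unlabelled spanning tree on at most $2j$ vertices, and a multiset of $j+1$ further edges. The sum over chain lengths costs $C^j$. These diagrams thus contribute at most $b\sum_{j\le m}(Cjb|z|)^j$, which is less than $b$ for small $\varepsilon$. ∎

## Appendix B: Bounding the finite size corrections

We prove Theorem 1. Fix $a\in(\alpha,1)$ with $1+a<\nu$. Choose $q>\mathbb E\tau^a$ and $\lambda>1$ with $(c-1)q\lambda^2<1$. For a large integer $m$ put

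$$T_m=\sum_{S\subseteq G,\ |S|\le m}w(S),\qquad z_m=\varepsilon m^{-1-a},\qquad m'=\frac m{\log^2m}.$$

The constant $\varepsilon$ is chosen small enough for the uses of Lemma A2 below.

### Truncation

We first show that

$$\mathbb E|\log Z(G)-T_m|\le e^{-m'/C}\qquad\text{for }1/z_m\le N\le m^3. \tag{B1}$$

For diagrams $U\subseteq G$ with $|U|\le m$, define

$$\psi(U)=B^{r(U)}\lambda^{|U|}\tau_U,\qquad \Phi=\sum_U\left(\lambda^{|U|}\psi(U)\right)^a.$$

Here $B\ge8m$ is a constant multiple of $m$, large enough that Lemma A1 gives $|w(U)|\le\psi(U)^a$. Thus $|T_m|\le\Phi$. Also put $\Phi'=\sum_\zeta\lambda^{2|\zeta|}\tau_\zeta$, summed over the cycles $\zeta$ of $G$. Lemma A2 and (5) give $\mathbb E\Phi\le e^{Cm^a}$ and $\mathbb E\Phi'\le CN$.

We also have $\mathbb E(\Phi|T_m|)\le e^{Cm^a}$. To see this, consider a pair of diagrams $U,S$ with union $V$. Apply Lemma A1 to $U\cap S\subseteq S$, and use $r(U)+r(S)-r(U\cap S)\le r(V)$. The pair contributes at most $(Cm^a)^{r(V)}\lambda^{2|V|}\tau_V^a$. At most $64^{r(V)}$ pairs have union $V$, so Lemma A2 applies.

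Let $\mathcal G$ be the event that $\Phi\le\lambda^{am'}$ and $\Phi'\le\lambda^{2m'}$. Outside $\mathcal G$,

$$|T_m|\le\lambda^{-am'}\Phi|T_m|+\lambda^{-m'}\Phi'.$$

Together with (4) and Markov's inequality, this shows that the complement of $\mathcal G$ contributes at most $e^{-m'/C}$ to (B1).

On $\mathcal G$, draw a diagram $H$ with probability proportional to $\psi(H)$. The normalization is at least $\psi(\emptyset)=1$. We make three observations.

1. Since $\sum_U\lambda^{|U|}\psi(U)\le\Phi^{1/a}\le\lambda^{m'}$, the probability that $|H|>2m'$ is at most $\lambda^{-m'}$.
2. Since $\sum_U\psi(U)^a\le\lambda^{m'}$, the probability that $\psi(H)^{1-a}<\lambda^{-2m'}$ is at most $\lambda^{-m'}$.
3. Let $\zeta$ be a cycle of $G/H$, with $|H|,|\zeta|\le m/2$. Then $H\cup\zeta$ is a diagram and $\psi(H\cup\zeta)=B\psi(H)\lambda^{|\zeta|}\tau_\zeta$. A given diagram arises in this way at most $m$ times, because $H$ is the union of its cycles that avoid any chosen edge of $\zeta$. Hence $1_{|H|\le m/2}\sum_{|\zeta|\le m/2}\lambda^{|\zeta|}\tau_\zeta$ has mean at most $m/B\le\frac18$.

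So there is an $H$ with $|H|\le2m'$ and $\tau_H\ge e^{-o(m)}$, for which the sum in the third observation is at most $\frac14$.

Each cycle of $G/H$ extends to a cycle of $G$ by adding edges of $H$. The cycles of $G/H$ longer than $m/2$ therefore add at most $\lambda^{-m/2}\Phi'/\tau_H\le\frac14$ to that sum. Even subgraphs split into cycles, so $\mathcal P_H(\lambda\tau)\le e^{1/2}-1<\frac23$. By (A1),

$$\sum_{|S|>m}|w(S)|\le3^{|H|}\lambda^{|H|-m}\log3.$$

This proves (B1).

### Conditioning on a simple graph

Let $I$ be the indicator that $G$ is simple. Let $X$ count the *short* cycles, those of length one or two. Put $I_m=\sum_{j\le m}(-1)^j\binom Xj$, so that $|I-I_m|\le\binom X{m+1}$.

Expand $\mathbb E(T_mI_m)$ over pairs consisting of a diagram $S$ and a set of $j$ short cycles. Their union $V$ is a diagram. Since degrees are bounded, $V$ contains at most $Cr(V)$ short cycles. Thus $j$ and $|V\setminus S|$ are at most $Cr(V)$, and at most $C^{r(V)}$ pairs have union $V$. For $|S|,j\le2m$, Lemma A1 gives

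$$\lambda^{|S|+j}\,\mathbb E|w(S)|\le(Cm^a)^{r(V)}(\lambda q)^{|V|}.$$

Hence $\mathbb E(T_mI_m)=P_m(1/N)$, where $P_m$ is a finite combination of the functions $\mathcal N_V$. By Lemma A2, each of

$$|P_m(z)|,\qquad \lambda^m|P_{2m}(z)-P_m(z)|,\qquad \lambda^m\,\mathbb E\left[|T_m|\tbinom X{m+1}\right]$$

is at most $e^{Cm^a}$, for $|z|\le z_m$ and $1/N\le z_m$.

In the same way $\mathbb EI_m=Q_m(1/N)$. The corresponding three bounds hold with a constant in place of $e^{Cm^a}$, on the larger disc $|z|\le\varepsilon/m$. It follows that $Q_m(0)\to e^{-(c^2-1)/4}$. By the Schwarz lemma, $Q_m$ is bounded away from zero on $|z|\le z_m$.

Put $h_m=P_m/Q_m$ and $\epsilon_m=\exp(-m/\log^3m)$. Since $F(N)=\mathbb E(I\log Z)/\mathbb EI$, we have shown that, for large $m$,

$$\begin{aligned}
|h_m(z)|&\le e^{Cm^a}&&\text{for }|z|\le z_m,\\
|h_{2m}(z)-h_m(z)|&\le\epsilon_m&&\text{for }|z|\le z_{2m},\\
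|F(N)-h_m(1/N)|&\le\epsilon_m&&\text{for }1/z_m\le N\le m^3.
\end{aligned}\tag{B2}$$

### The expansion

Let $m$ run over powers of two. By (B2) and Cauchy's estimates, the Taylor coefficients of $h_m$ converge to limits $F_k$. We put $f_{k+1}=-F_k/\beta$.

At $z=0$ only disjoint unions of cycles contribute. Their weights are those of independent Poisson cycle counts with means $(c-1)^\ell/(2\ell)$. As $m\to\infty$, the factor $I_m$ removes the lengths one and two. So $f_1$ agrees with (1).

Given a large $K$, let $m_0$ be the first power of two above $K\log^5K$. Then

$$\epsilon_m\le m^{-1}(z_m/16)^K\qquad\text{for all }m\ge m_0.$$

Put $z=1/N$, and suppose first that $z\le z_{m_0}/2$. Let $m_1$ be the largest power of two with $z\le z_{m_1}/2$, so that $z>z_{m_1}/8$. The difference $F(N)-\sum_{k<K}F_kz^k$ consists of four parts:

- the error $F(N)-h_{m_1}(z)$, which is at most $z^K$ in modulus;
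- the Taylor remainder of $h_{m_0}$, at most $2e^{Cm_0^a}(z/z_{m_0})^K$;
- the Taylor remainders of $h_{2m}-h_m$ for $m_0\le m<m_1$, each at most $2\epsilon_m(z/z_{2m})^K\le z^K/m$;
- the Taylor polynomials of $h_m-h_{2m}$ for $m\ge m_1$, each at most $K\epsilon_m(2z/z_{2m})^K\le z^K/m$.

Therefore

$$\Big|F(N)-\sum_{k<K}F_kz^k\Big|\le e^{Cm_0^a}\,(2z/z_{m_0})^K.$$

For $z>z_{m_0}/2$ the same bound follows from $|F(N)|\le CN$ and from $|F_k|\le2e^{Cm_0^a}z_{m_0}^{-k}$ for $k<K$. Since $m_0^a=o(K)$ and $z_{m_0}=K^{-1-a-o(1)}$, Theorem 1 follows. ∎

### Uniformly weak couplings

The cluster expansion [20] gives a $t_*(c)>0$ such that $\log Z(S)$ is analytic and bounded by $C|S|$ for complex weights $|t_e|\le t_*$. The weight $w(S)$ vanishes when any $t_e$ does. If all $|t_e|\le\bar t\le t_*$, the Schwarz lemma therefore gives $|w(S)|\le C|S|(2\bar t/t_*)^{|S|}$.

There are at most $NC^k$ connected subgraphs with $k$ edges. For small $\bar t$, this bound on $w$ thus gives (B1) directly, and it replaces Lemma A1 in the conditioning step. The proof then runs with any $a\in(0,1)$, as claimed in Section III.

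## Appendix C: Constructing the connecting paths

We prove Lemma 4. Raising weights preserves well-connectedness, so we may assume that all weights have law $\mu$. The mean number of choices of the path and of $A,A'$ is at most $NC^n$. Conditionally on one such choice, the remaining half-edges are paired uniformly.

We show that the required paths then exist except with probability $n^{-\delta s/40}$. This suffices, because $s\log n\ge nu^2/20$ while $\log\Lambda\le u$. Conditioning on a simple graph costs only a constant factor.

Reserve one free half-edge, called a *leg*, at each vertex of $A\cup A'$. We reveal pairs one at a time. A pairing is a *collision* if it lands on a vertex already visited. When $k\le N/2$ vertices have been visited, this has probability at most $2k/N$. Each attempt below stops at its first collision. Apart from its starting half-edge, it thus uses at most one half-edge left by earlier steps.

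**Stage 1.** Put $h=\lfloor\varepsilon_1\log n\rfloor$ and $Q=(c-1)^h$. Choose $\varepsilon_1>0$ so that $Q\le n^{\delta/5}$ and $t_0^{2h}\ge n^{-\delta/4}$.

On each of the sides $A$ and $A'$, make $\lfloor s/4\rfloor$ attempts to grow a full tree of depth $h$ from a leg that is still free. Each attempt has a collision with conditional probability at most $CnQ^2/N\le n^{-\delta/2}$. Except with probability $2^sn^{-\delta s/32}$, fewer than $s/16$ attempts fail.

In that case each side has $n_1=\lfloor sQ/8\rfloor$ free half-edges at depth $h$, which we call *roots*. Each leg carries at most $Q$ roots, and $n\le n_1\le n^{1+\delta/5}$.

**Stage 2.** Put $V=\lfloor\varepsilon_2\sqrt{N/n_1}\rfloor$, which tends to infinity. We grow a tree from a root in $V$ steps. At each step we pair the free half-edge of the tree with the largest weight, where the weight is the product of the $t_e$ on the path from the root.

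Consider this process without collisions. Since $(c-1)\mathbb Et^\alpha=1$, the sum of the $\alpha$th powers of the weights of the free half-edges is a martingale of mean $1$. Its variance is at most $C\sum_\ell[(c-1)\mathbb Et^{2\alpha}]^\ell<\infty$. By the Paley–Zygmund inequality, it ends above $\frac12$ with probability at least some $\kappa\in(0,1)$ independent of $V$.

At the end there are between $V$ and $cV$ free half-edges. Each was created from the heaviest half-edge of its time, so all their weights are within a factor $t_0$ of the largest. When the martingale ends above $\frac12$, all these weights are therefore at least $t_0(2cV)^{-1/\alpha}$. We call a tree *good* if it has this property and had no collision.

The whole construction visits $O(n_1V)$ vertices. Any $2V$ pairings thus include a collision with probability at most $C\varepsilon_2^2$, which we make less than $\kappa/2$. Each attempt then produces a good tree with conditional probability at least $\kappa/2$.

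Make $\lfloor n_1/2\rfloor$ attempts from roots of $A'$. Except with probability $e^{-n_1/C}$, they give at least $\kappa n_1/8$ good trees. At least $n_1/2$ roots of $A$ remain free.

**Stage 3.** Make up to $\lfloor n_1/8\rfloor$ attempts from roots of $A$. In each, grow a tree and, if it is good, pair $V$ of its free half-edges in turn. Call a leg *used* once it lies on a completed path, and start each attempt on an unused leg. An attempt succeeds, and completes a path, if it ends in a collision with a good tree of $A'$ whose leg is unused. We stop after $\lceil\kappa s/100\rceil$ successes.

Until then, the used legs on either side carry at most $0.09\kappa n_1$ roots. So a starting root is always available, and the eligible trees of $A'$ have at least $\kappa n_1V/40$ free half-edges. Each attempt therefore succeeds with conditional probability at least

$$\frac\kappa2\cdot\frac V2\cdot\frac{\kappa n_1V}{40\,cN}\ge\frac1C.$$

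We reach the required number of successes except with probability $e^{-n_1/C}\le n^{-s}$.

The completed paths use distinct legs on both sides, so they are edge-disjoint. Since $V^2\le N/n\le n^{\alpha-\delta}$, each has weight at least

$$t_0^{2h+3}(2cV)^{-2/\alpha}\ge C^{-1}n^{-1+3\delta/4}.$$

There are $n^{1-o(1)}$ of them, so their total weight exceeds $n^{\delta/2}$. The three exceptional probabilities add up to less than $n^{-\delta s/40}$. ∎
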